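# INDUCTIVE INFERENCE OF MINIMAL HYPOTHESES BY PROBABILISTIC STRATEGIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identification in the limit when hypotheses are partially ordered by simplicity and the answer must be minimal. A strategy reads the values of a function $f$ from a numbering $\tau$ of total functions. It must converge to a $\tau$-index of $f$ that has no other index of $f$ below it. For the empty order, Podnieks proved that the exact estimate for probabilistic strategies is $\ln n+o(\log n)$ mind changes on $\tau_n$. We find the corresponding estimate for every decidable partial order in which each index is preceded only by smaller numbers.

Give the indices $0,\dots,n$ independent exponential weights of mean 1, and let $R_n$ be the expected weight of the heaviest chain (the last passage time). For every computable numbering, $R_n+O(\sqrt{R_n\log R_n})$ mind changes suffice with probability tending to 1. For a suitable computable numbering, every successful computable strategy needs $R_n-O(\sqrt{R_n\log R_n})$ of them for infinitely many $n$.

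The underlying finite game, with the data fixed in advance, is solved exactly for every partial order. The minimax expected number of hypotheses equals the expected last passage time, and the minimax generating function is the reciprocal of its Laplace transform. The value lies between $\ln N$ and $2\ln N$, where $N$ is the number of chains, and both constants are best possible. The same quantity governs learning from positive data by strategies that always output a minimal consistent language, in the worst case over families with a given inclusion order.

## 1. Definitions and Results

Let $\tau=\{\tau_0,\tau_1,\dots\}$ be a numbering of total functions $\mathbb N\to\mathbb N$. A **probabilistic strategy** reads $f(0),f(1),\dots$ and outputs random hypotheses $h_0,h_1,\dots$, where $h_m$ depends only on $f(0),\dots,f(m)$ and on the strategy's random choices. It is **computable** if it is realized by a Turing machine with a fair coin. A **mind change** is a step with $h_m\ne h_{m+1}$.

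Podnieks [Po 77] showed that randomization reduces the number of mind changes on $\tau_n$ from $n$ to about $\ln n$. His strategy stops at an arbitrary correct index. Usually one wants a hypothesis that cannot be simplified: a most specific one, one with no redundant assumption, or one that is Pareto optimal for several complexity measures. Such comparisons define a partial order $\prec$ on the indices. We say that a strategy **identifies a minimal index** of $f$ if, with probability 1, its hypotheses converge to a $\prec$-minimal element of $\{x\mid \tau_x=f\}$. We ask how much of the gain from randomization survives.

The question leads to the following game on a finite nonempty partially ordered set $A$.

- An **input** is a sequence $E_0\supseteq E_1\supseteq\dots$ of nonempty subsets of $A$, the hypotheses not yet refuted.
- A **rule**, having seen $E_0,\dots,E_m$, outputs a minimal element $h_m$ of $E_m$.
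- A **probabilistic rule** is a randomly chosen rule. The input is fixed independently of this choice.

Let $K$ be the number of hypotheses used, that is, one plus the number of mind changes. Every deterministic rule can be forced to have $K=|A|$, by always excluding its current hypothesis.

Give the elements $x\in A$ independent exponential weights $\omega_x$ of mean 1. A **chain** is a linearly ordered subset $C$, possibly empty, and its weight is $\omega(C)=\sum_{x\in C}\omega_x$. Put

$$T=T(A)=\max_C\omega(C),\qquad R=R(A)=\mathbf E\,T,\qquad \Lambda(z)=\mathbf E\,e^{(1-z)T}\quad(z>0).$$

In percolation theory $T$ is called the last passage time. Let $\Gamma_k$ denote a sum of $k$ independent exponential variables of mean 1.

**THEOREM 1.** *For every finite partial order $A$ the following holds, where the outer extremum is over probabilistic rules and the inner one over inputs.*

*a)* $\min\max\mathbf E\,K=R$.

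*b)* $\min\max \mathbf E\,z^K=1/\Lambda(z)$ *for $z>1$, and* $\max\min\mathbf E\,z^K=1/\Lambda(z)$ *for $0<z<1$.*

*c) The quantity $p(k)=\inf\sup P\{K\ge k\}$ satisfies, for every $k\ge1$ and every real $t$,*

$$P\{\Gamma_k\le t\}-P\{T<t\}\ \le\ p(k)\ \le\ P\{\Gamma_k\le t\}+P\{T>t\}.$$

**THEOREM 2.** *Let $N$ be the number of chains of $A$, and $H$ the largest size of a chain. Then*

$$\ln N\le R\le 2\ln N,\qquad H\le R\le\big(\sqrt{\ln N}+\sqrt H\big)^2 .$$

*The constants 1 and 2 in the first pair of inequalities are best possible.*

For $|A|=n$ we have $N\le(en/H)^H$, so $H\le R\le2H\ln(en/H)$. Hence randomization reduces the cost to $o(n)$ exactly when the height is $o(n)$. Here are four examples.

| Order | Deterministic | Probabilistic, $R$ |
|---|---|---|
| empty order on $n$ elements | $n$ | $1+\frac12+\dots+\frac1n$ |
| linear order on $n$ elements | $n$ | $n$ |
| subsets of an $m$-element set | $2^m$ | $(1+o(1))\,m\ln m$ |
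| $\{1,\dots,m\}^2$, ordered coordinatewise | $m^2$ | $(4+o(1))\,m$ |

In the first case $1/\Lambda(z)=\prod_{j\le n}(j-1+z)/j$, the generating function of the distribution found in [Po 77] (counting the first hypothesis too).

The third case follows from Theorem 2, since $m!\le N\le2^{m+1}m!$. Applying the estimate of [Po 77] to one level after another gives only $O(m^2)$.

In the fourth case, by Johansson [Jo 00], $T$ is distributed as the largest eigenvalue of $XX^*$, where $X$ is an $m\times m$ standard complex Gaussian matrix, and $(T-4m)/m^{1/3}$ converges in distribution. Thus the optimal expected number of hypotheses is exactly the mean of this eigenvalue. Lemma 4 below gives $R\sim4m$. Theorem 1c with $t=4m\pm m^{2/5}$ shows that $p(\lceil4m+2u\sqrt m\,\rceil)$ tends to the probability that a standard normal variable exceeds $u$.

We return to numberings. Call a partial order on $\mathbb N$ **natural** if $x\prec y$ implies $x<y$. Put

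$$R_n=R(\{0,\dots,n\}),\qquad \varepsilon(r)=\sqrt{r\ln(1+r)}.$$

The numbers $R_n$ are nondecreasing, and $R_n\ge1+\frac12+\dots+\frac1{n+1}\to\infty$. Below, $c$ is an absolute constant.

**THEOREM 3.** *For every natural order and every numbering $\tau$ of total functions there is a probabilistic strategy that identifies a minimal index of every $\tau_n$. Its number of mind changes on $\tau_n$ is at most $R_n+c\,\varepsilon(R_n)$, both in expectation and with probability at least $1-c/R_n$. If $\tau$ is computable and the order is decidable, the strategy can be made computable.*

**THEOREM 4.** *For every decidable natural order there is a computable numbering $\tau$ with the following property. If a computable probabilistic strategy identifies a minimal index of every $\tau_n$, then for infinitely many $n$ it makes at least $R_n-c\,\varepsilon(R_n)$ mind changes on $\tau_n$ with probability at least $1-c/R_n$.*

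For the empty order, these contain the computable case of the two theorems of [Po 77].

Minimality arises by itself in learning from positive data [Go 67], because a hypothesis that is too large is never refuted. Let $L_0,L_1,\dots$ be nonempty languages. A **text** for $L$ is a sequence listing exactly the elements of $L$. Borrowing a term from Angluin [An 80], call a strategy **descriptive** if each of its hypotheses is an index of an inclusion-minimal language among those $L_x$ that contain the data seen so far.

**THEOREM 5.** *Fix a natural order.*

*a) Suppose that $L_x\subsetneq L_y$ implies $x\prec y$. There is a descriptive probabilistic strategy that, on every fixed text for $L_n$, converges with probability 1 to an index of $L_n$ and satisfies the bounds of Theorem 3. It can be made computable if the order and the relation $w\in L_x$ are decidable.*

*b) There is a family with $L_x\subseteq L_y\iff x\preceq y$ such that, for every $n$, every descriptive probabilistic strategy makes at least $R_n-1$ mind changes in expectation on some text for one of $L_0,\dots,L_n$.*

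**Earlier work.** Minimal indices were studied by Freivalds [Fr 75], and [FBP 91] surveys the mind change bounds for numberings. The logarithmic gain from randomization also appears in on-line learning [Ma 91]. Chase and Mehalel [CM 26] recently obtained the worst-case order $d\log m$ for $m$ rounds of proper learning in Littlestone dimension $d$. These on-line results impose no minimality requirement. Jain and Kinber [JK 12] bound mind changes on texts in terms of the index, for deterministic learners that need not be descriptive.

The closest method is the *random playout* of Abernethy, Warmuth and Yellin [AWY 08], extended in [AW 10], in which an optimal player simulates a random opponent. Their game concerns experts with a bounded number of errors, and changing the bet is free. Its value is the one Theorem 1a gives for disjoint chains of equal length. Here the order is arbitrary, it determines which moves are allowed, and every change is charged. The use of memorylessness to bound changes of a perturbed leader is familiar from Kalai and Vempala [KV 05]. The inequality $R\ge\ln N$ is a case of a counting bound of Barvinok and Samorodnitsky [BS 07]. To our knowledge, the connection between mind changes and last passage percolation is new.

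**The strategy.** Draw the weights once. For given real numbers $b=(b_x)$, define the **value** of a nonempty chain $C$ as $\omega(C)+b_{\max C}$. Let $G_x$ be the largest value of a chain with least element $x$, so that

$$G_x=\omega_x+\max\Big(b_x,\ \max_{w\succ x}G_w\Big).$$

The rule $S_b$ outputs the element of $E_m$ with the largest $G_x$. With probability 1 there are no ties. Since $x\prec y$ implies $G_x>G_y$, the output is minimal in $E_m$. The rule is **conservative**: it keeps its hypothesis until that hypothesis is excluded.

The rule $S_0$, with all $b_x=0$, is optimal in Theorem 1a. The idea is that each hypothesis, while it is held, accounts for one exponential share of $T$, whatever the input. The adversary achieves the same effect against every rule by running the percolation in the opposite direction.

## 2. Proofs

Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_r$ be $\sigma$-fields. Call $(I_i,D_i)_{1\le i\le r}$ an **exponential sequence** if:

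- $I_i\in\{0,1\}$ and $D_i$ are $\mathcal F_i$-measurable;
- $D_i=0$ when $I_i=0$;
- given $\mathcal F_{i-1}$ and $I_i=1$, the variable $D_i$ is exponential with mean 1.

Write $J=\sum I_i$ and $D=\sum D_i$.

**LEMMA 1.** *For an exponential sequence:*

*a)* $\mathbf E J=\mathbf E D$.

*b)* $\mathbf E\,z^Je^{(1-z)D}=1$ *for all $z>0$.*

*c)* $P\{\Gamma_k\le t\}-P\{D<t\}\le P\{J\ge k\}\le P\{\Gamma_k\le t\}+P\{D>t\}$.

PROOF. An exponential variable $\xi$ has $\mathbf E\xi=1$ and $\mathbf Ee^{(1-z)\xi}=1/z$. So, given $\mathcal F_{i-1}$, the mean of $D_i-I_i$ is 0 and the mean of $z^{I_i}e^{(1-z)D_i}$ is 1. This gives a) and b).

For c), append infinitely many terms with $I_i=1$ and new independent exponential $D_i$. Let $\xi_k$ be the value of $D_i$ at the $k$-th term with $I_i=1$. The event that this term has number $i$, and on that event the values $\xi_1,\dots,\xi_{k-1}$, are determined by $\mathcal F_{i-1}$ and $I_i$. Hence the $\xi_k$ are independent exponential variables. Since $D=\xi_1+\dots+\xi_J$, the event $J\ge k$ coincides almost surely with $\xi_1+\dots+\xi_k\le D$. Comparing both sides with $t$ gives c). Q.E.D.

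Let $|A|=n$. A **linear extension** is a listing $\sigma=(\sigma_1,\dots,\sigma_n)$ of $A$ in which $x$ comes before $y$ whenever $x\prec y$. It defines the input $U(\sigma)$ with sets

$$U_j=\{\sigma_{j+1},\dots,\sigma_n\},\qquad 0\le j<n,$$

the last set being repeated forever.

**LEMMA 2.** *Apply $S_b$ to a fixed input all of whose sets contain $y$. There is an exponential sequence, determined by $\omega$, such that*

$$K\le J,\qquad D\le\max_xG_x-b_y.$$

*If $b=0$, then $D=T$. If, in addition, the input has the form $U(\sigma)$, then $K=J$.*

For the lower bounds, let $T_x$ be the largest weight of a chain with *greatest* element $x$. Let $\sigma(\omega)$ list $A$ by increasing $T_x$. This is a linear extension.

**LEMMA 3.** *Apply a deterministic rule to the random input $U(\sigma(\omega))$. There is an exponential sequence, determined by $\omega$, such that $K\ge J$ and $D=T$. If the rule is conservative, then $K=J$. Moreover, given the earlier terms of $\sigma(\omega)$, each term is uniformly distributed over the minimal remaining elements.*

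Lemmas 2 and 3 are proved in Section 3.

PROOF OF THEOREM 1. The sets of an input have a common element, so Lemma 2 applies. Together with Lemma 1a,c, it gives the upper bounds in a) and c) for the rule $S_0$.

By Lemmas 3 and 1a,c, the lower bounds hold for every deterministic rule on average over $\sigma(\omega)$. Averaging also over the choice of the rule, we see that every probabilistic rule satisfies them on some input $U(\sigma)$.

For b), note that $\Lambda(z)$ is finite, because $T\le\sum\omega_x$ and $1-z<1$. Let $\mathbf E_z$ refer to the law of $\omega$ that has density $e^{(1-z)T}/\Lambda(z)$ with respect to the original law. For any exponential sequence determined by $\omega$ with $D=T$, Lemma 1b gives

$$\mathbf E_z\,z^J=1/\Lambda(z).$$

Use $S_0$ with weights drawn from this law. On every input $K\le J$, so $\mathbf E_zz^K$ is at most $1/\Lambda(z)$ for $z>1$ and at least $1/\Lambda(z)$ for $z<1$. Now let the adversary draw $\omega$ from the same law and use $U(\sigma(\omega))$. Then $K\ge J$ for every rule, which gives the opposite inequalities. Q.E.D.

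Playing the two sides against each other yields a concentration inequality. Variance bounds of this kind for growth processes appear in [Al 16].

**LEMMA 4.** *For $z>0$ we have $\Lambda(z)\le z^{-R}$. Consequently, for $u>0$,*

$$P\{T\ge R+\sqrt{2Ru}+u\}\le e^{-u},\qquad P\{T\le R-\sqrt{2Ru}\}\le e^{-u}.$$

PROOF. Run $S_0$, with independent weights $\omega'$, on the input $U(\sigma(\omega))$. For fixed $\omega'$ the rule is conservative, so Lemmas 3 and 1b give $\mathbf E\,z^Ke^{(1-z)T(\omega)}=1$. For fixed $\omega$, Lemmas 2 and 1a give $\mathbf E[K\mid\omega]=R$. By Jensen's inequality $\mathbf E[z^K\mid\omega]\ge z^R$. Hence $z^R\Lambda(z)\le1$.

Put $\theta=1-z$. Then $\ln\mathbf Ee^{\theta(T-R)}\le-R(\theta+\ln(1-\theta))$. This is at most $R\theta^2/(2(1-\theta))$ for $0<\theta<1$, and at most $R\theta^2/2$ for $\theta<0$. The tail estimates are the usual Chernoff bounds [BLM 13, Section 2.4]. Q.E.D.

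Applied to a linear order, Lemma 4 gives the same estimates for $\Gamma_k$, with $R=k$.

The next lemma provides one strategy for all $n$ simultaneously. It is proved in Section 4.

**LEMMA 5.** *For every natural order there are random distinct reals $G_0,G_1,\dots$, tending to $-\infty$, with $G_x>G_y$ whenever $x\prec y$, that have the following property. Let $E_0\supseteq E_1\supseteq\dots$ be fixed subsets of $\mathbb N$, all containing $n$, and let $h_m$ maximize $G$ on $E_m$. Then:*

*a) With probability 1, $h_m$ converges to the maximizer of $G$ on $\bigcap E_m$.*

*b) $K\le R_n+c\,\varepsilon(R_n)$, both in expectation and with probability at least $1-c/R_n$.*

*c) If the order is decidable, and membership in $E_m$ is uniformly decidable from the first $m+1$ data, then a probabilistic Turing machine can output hypotheses with the same joint distribution.*

PROOF OF THEOREM 3. Take $E_m=\{x\mid\tau_x(j)=f(j)\text{ for all }j\le m\}$. The intersection of these sets is the set of indices of $f$, and the maximizer of $G$ on it is minimal. Q.E.D.

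PROOF OF THEOREM 5. a) Let $E_m$ consist of the indices of the languages containing the first $m+1$ data. The hypothesis $h_m$ is $\prec$-minimal in $E_m$, so its language is inclusion-minimal among these. The limit $y$ is $\prec$-minimal in $\{x\mid L_n\subseteq L_x\}$. If $L_n\ne L_y$, then $n\prec y$, which is impossible. The bounds and computability come from Lemma 5.

b) Use finite subsets of $\mathbb N$ as words, and let

$$L_y=\{F\mid F\text{ contains some }x\preceq y\}.$$

Then $L_x\subseteq L_y$ if and only if $x\preceq y$, as the word $\{x\}$ shows. For a linear extension $\sigma$ of $\{0,\dots,n\}$, present the words $U_0,U_1,\dots,U_n$. After $U_j$, the consistent indices are those above or equal to some element of $U_j$. So a descriptive strategy outputs a minimal element of $U_j$, and acts as a rule on $U(\sigma)$. By Lemmas 3 and 1a, $\mathbf EK\ge R_n$ for some $\sigma$. All these words belong to $L_x$, where $x$ is the last term of $\sigma$. Complete them to a text for $L_x$. Q.E.D.

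In Theorem 4 a strategy may postpone its decisions or output inconsistent hypotheses. The following lemma, proved in Section 5, shows that this does not help.

**LEMMA 6.** *Given a probabilistic machine $M$, a finite partially ordered set $B$, integers $i\ge0$ and $k\ge1$, and a rational $\eta>0$, one can effectively construct total functions $\tau_x$, $x\in B$, with $\tau_x(0)=i$ and the following property. If $M$ identifies a minimal index in $B$ of each of them, then on one of them $M$ makes at least $k-1$ mind changes with probability at least*

$$\sup_t\big(P\{\Gamma_k\le t\}-P\{T(B)<t\}\big)-\eta.$$

PROOF OF THEOREM 4. The numbers $R_n$ are computable rationals, by formula (1) of Section 3. Put $m_{-1}=-1$. Choose $m_i>m_{i-1}$ effectively so that

$$\rho_i:=R_{m_i}\ge(m_{i-1}+3)^2.$$

Let $B_i=\{m_{i-1}+1,\dots,m_i\}$. Passage times are subadditive under unions, and $R(A)\le|A|$. Therefore

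$$\rho_i-\sqrt{\rho_i}\le R(B_i)\le\rho_i.$$

Assign machines to the blocks $B_i$ so that each machine receives infinitely many blocks. Writing $\rho=\rho_i$ and $s=\sqrt{\rho\ln\rho}$, apply Lemma 6 to $B_i$ with $\eta=1/\rho$ and an integer $k$ within distance 1 of $\rho-6s$. (Use $k=1$ for the finitely many blocks where $\rho-6s<2$.) This defines a computable numbering. Functions of different blocks differ at 0, so all indices of a function lie in one block.

Take $t=\rho-\sqrt\rho-\sqrt2\,s$. For large $i$ we have $t\ge k+\sqrt{2k\ln\rho}+\ln\rho$. Lemma 4 with $u=\ln\rho$ gives

$$P\{T(B_i)<t\}\le1/\rho,\qquad P\{\Gamma_k>t\}\le1/\rho.$$

Thus a successful machine, in each of its sufficiently late blocks, makes at least $\rho-6s-2$ mind changes on some $\tau_n$ with probability at least $1-3/\rho$. Here $R_n\le\rho$, and $R_n\to\infty$ along these indices. Since $r-6\sqrt{r\ln r}$ is increasing for large $r$, the theorem follows. Q.E.D.

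Theorem 2 is proved in Section 6.

## 3. Proofs of Lemmas 2, 3

PROOF OF LEMMA 2. Replace each $E_m$ by its upward closure. This does not change the hypotheses, because $G$ decreases along the order.

The closures form a decreasing sequence of upward closed sets. List first the elements outside the first set, then the successive differences, and finally the intersection, each part in an order compatible with $\prec$. We obtain a linear extension $\sigma$ such that every closure is one of the sets $U_j$.

Reveal the weights in the reverse order $\sigma_n,\dots,\sigma_1$. Define

$$M_n=b_y,\qquad M_{i-1}=\max(M_i,G_{\sigma_i}),\qquad a_i=\max\Big(b_{\sigma_i},\max_{w\succ\sigma_i}G_w\Big).$$

Both $M_i$ and $a_i$ are determined before $\omega_{\sigma_i}$ is revealed, and $G_{\sigma_i}=\omega_{\sigma_i}+a_i$. With $v^+=\max(v,0)$, put

$$I_i=\mathbf 1\{G_{\sigma_i}>M_i\},\qquad D_i=\big(G_{\sigma_i}-\max(M_i,a_i)\big)^+.$$

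Almost surely, $I_i=1$ means that $\omega_{\sigma_i}$ exceeds the known threshold $(M_i-a_i)^+$, and $D_i$ is the excess. By memorylessness these pairs, read from $i=n$ to $i=1$, form an exponential sequence.

We have $D_i\le M_{i-1}-M_i$, so $D\le M_0-M_n=\max_xG_x-b_y$. If $b=0$, then $a_i\le M_i$, since all elements above $\sigma_i$ come later in $\sigma$. In that case equality holds, and $D=\max_xG_x=T$.

Suppose that $\sigma_i$ is output as a hypothesis. It maximizes $G$ on a set $U_j$ that contains $y$ and all $\sigma_l$ with $l>i$. Since $G_y>b_y$, this implies $I_i=1$. No hypothesis is resumed after being abandoned, so $K\le J$.

Finally, on the input $U(\sigma)$, every $\sigma_i$ with $I_i=1$ is output on the set $U_{i-1}$. Hence $K=J$. Q.E.D.

PROOF OF LEMMA 3. We have $T_x=\omega_x+\max_{w\prec x}T_w$, the empty maximum being 0. Regard $T_x$ as the moment at which $x$ is removed. The clock of $x$ starts when all elements below it have been removed, and runs for the time $\omega_x$.

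By memorylessness, $V_t=\{x\mid T_x>t\}$ is a Markov process in which each minimal element is removed at rate 1. It becomes empty at time $T$. This proves the last assertion of the lemma. It also shows that, if a nonempty set $U$ has $q$ minimal elements,

$$R(U)=\frac1q\Big(1+\sum_{x\text{ minimal in }U}R(U\setminus\{x\})\Big),\qquad R(\emptyset)=0.\tag{1}$$

First let the rule be conservative, with successive hypotheses $x_1,\dots,x_K$. The last of them is $\sigma_n$. Put $t_0=0$, $t_i=T_{x_i}$ for $1\le i\le K$, and $t_i=T$ for $i>K$. Define

$$I_i=\mathbf 1\{i\le K\},\qquad D_i=t_i-t_{i-1}\qquad(1\le i\le n).$$

The $t_i$ are stopping times. The history up to $t_{i-1}$ determines $I_i$. If $I_i=1$, it also determines $x_i$, which is minimal in $V_{t_{i-1}}$. This element stays minimal until it is removed, and it is removed at rate 1. By the strong Markov property, $D_i$ is conditionally exponential with mean 1. Clearly $J=K$ and $D=T$.

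Given an arbitrary rule, form a conservative one. It starts with the same hypothesis, keeps each hypothesis until it is excluded, and then adopts the current hypothesis of the given rule. This is allowed, because a minimal element stays minimal as long as it survives. Between two successive adoptions the given rule must have changed its mind. So its $K$ is at least that of the conservative rule. Q.E.D.

## 4. Proof of Lemma 5

Give all natural numbers independent exponential weights. For $j\ge1$, let $A_j=\{n\mid R_n\le j\}$. This is a finite nonempty initial segment of $\mathbb N$. Put

$$\gamma_j=j+10\,\varepsilon(j),\qquad b_n=-\gamma_{\lceil R_n\rceil}.$$

Let $G_x$ be the supremum of the values of the finite chains with least element $x$. The order is natural, so a chain with greatest element $n$ lies in $A_j$ for $j=\lceil R_n\rceil$. Its value is therefore at most $T(A_j)-\gamma_j$.

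**Large indices.** By Lemma 4, for $0<\theta\le1/2$,

$$\mathbf Ee^{\theta T(A_j)}\le(1-\theta)^{-j}\le e^{j(\theta+\theta^2)}.$$

Take $\theta_j=\varepsilon(j)/(2j)\le1/2$. Then $j\theta_j^2=\frac14\ln(j+1)$ and $\theta_j\varepsilon(j)=\frac12\ln(j+1)$. Markov's inequality gives, for $v\ge0$,

$$P\{T(A_j)-\gamma_j\ge v-\varepsilon(j)\}\le(j+1)^{-4}e^{-\theta_jv}.\tag{2}$$

We use two consequences of (2). First, $Y=\sup_j(T(A_j)-\gamma_j)^+$ satisfies

$$\mathbf EY^2\le\sum_j2(j+1)^{-4}\theta_j^{-2}=O(1),$$

with an absolute constant. Second, the increasing events

$$\Omega_i=\{T(A_j)-\gamma_j<-\varepsilon(j)\text{ for all }j>i\}$$

have probability at least $1-1/i$. On $\Omega_i$, every chain not contained in $A_i$ has value less than $-\varepsilon(i)$.

Hence, almost surely, only finitely many chains have value above any given level. Different chains have different values almost surely. Thus the suprema $G_x$ are attained and distinct, and they tend to $-\infty$. Also $G_x>G_y$ whenever $x\prec y$.

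**Reduction to a finite order.** Fix the sets $E_m$ and their common element $n$. Write $\gamma=-b_n$, so that $\gamma=R_n+O(\varepsilon(R_n))$. Let $i$ be so large that $n\in A_i$ and $\varepsilon(i)\ge\gamma$.

The hypothesis $h_m$ is the least element of the most valuable chain that starts in $E_m$. The chain $\{n\}$ has value greater than $-\gamma$. So, on $\Omega_i$, the most valuable chain lies in $A_i$ for every $m$. On this event the entire sequence $h_m$ coincides with the output of $S_b$ on the finite order $A_i$ with input $E_m\cap A_i$.

This input stabilizes. Hence $h_m$ converges to an element of $\bigcap E_m$, which maximizes $G$ there. This proves a).

**Number of hypotheses.** Let $K_i$ be the number of hypotheses of the finite rule. Almost surely $K_i=K$ for all large $i$. Lemma 2, with $y=n$, gives $K_i\le J$ and $D\le Y+\gamma$. By Lemma 1a,c and Fatou's lemma,

$$\mathbf EK\le\gamma+\mathbf EY,\qquad P\{K\ge k\}\le P\{\Gamma_k\le t\}+P\{Y>t-\gamma\}.$$

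Take $t=\gamma+\sqrt\gamma$ and $k=\lceil t+2\sqrt{t\ln t}\,\rceil$. The last probability is $O(1/\gamma)$, since $\mathbf EY^2=O(1)$. For large $t$ we have $k\le2t$, and Lemma 4 gives

$$P\{\Gamma_k\le t\}\le e^{-(k-t)^2/(2k)}\le1/t.$$

Since $k=R_n+O(\varepsilon(R_n))$, this proves b). Bounded values of $R_n$ are covered by enlarging $c$.

**Computability.** By (1), the sets $A_j$ and the reals $b_n$ are computable. We claim that, given the first $m+1$ data, the probability

$$P\{h_0=x_0,\dots,h_m=x_m\}\tag{3}$$

is a computable real.

Find some $n\in E_m$. For all $i$ beyond a computable bound, replacing the order by $A_i$ changes (3) by at most $1/i$. For the finite order, the event and its complement are, up to null sets, finite unions of open polyhedra in $\omega$ with computable coefficients. Both probabilities can be approximated from below by rational boxes, so both are computable. This proves the claim.

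The machine reads its coin tosses as the binary digits of a uniform number $\alpha\in[0,1]$. It maintains an interval containing $\alpha$, initially $[0,1]$. At step $m$ it divides this interval into consecutive parts of lengths (3), for $x_m=0,1,2,\dots$, and outputs the number of the part containing $\alpha$. With probability 1, $\alpha$ is interior to one of the parts, and that part is found in finite time. The output has the required joint distribution. Q.E.D.

## 5. Exclusion Algorithm

We prove Lemma 6. The diagonal construction follows the plan of [Po 77]. The element to be excluded is chosen by the method of conditional expectations.

**Quality of a position.** Let $|B|=n$. A **position** $p=(\sigma_1,\dots,\sigma_j;\,h_0,\dots,h_j)$ consists of an initial segment of a linear extension, together with hypotheses $h_l$ minimal in the corresponding sets $U_l$. Define its quality $Q(p)\in[0,1]$ by backward recursion.

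If $j=n-1$, put $Q(p)=1$ when $h_0,\dots,h_{n-1}$ has at least $k-1$ changes, and $Q(p)=0$ otherwise.

If $j<n-1$, define for each minimal element $x$ of $U_j$

$$Q'(p,x)=\min_hQ(\sigma_1,\dots,\sigma_j,x;\,h_0,\dots,h_j,h),$$

where $h$ ranges over the minimal elements of $U_j\setminus\{x\}$. Let $Q(p)$ be the average of $Q'(p,x)$ over these $x$.

Set $Q=Q'=0$ if some hypothesis in $p$ is undefined or is not minimal in its set. All these numbers are computable rationals.

Let $Q_0$ be the least quality of a position with $j=0$. It is the least probability of $K\ge k$ that a deterministic rule can achieve when uniformly random minimal elements are excluded. By Lemmas 3 and 1c,

$$Q_0\ge\sup_t\big(P\{\Gamma_k\le t\}-P\{T(B)<t\}\big).\tag{4}$$

**The construction.** Put $\delta=\eta/n$, and let $f$ be the function with values $i,0,0,\dots$. Let $g_s$ be the last hypothesis printed by $M$ during its first $s$ computation steps on $f$, undefined if there is none. The joint distribution of finitely many $g_s$ is rational and computable.

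The construction runs in steps $s=1,2,\dots$, grouped into stages $j=0,\dots,n-1$. In stage $j$ the set $U_j$ of surviving indices is known, with $U_0=B$. At each step $s$ of this stage, test whether

$$P\{g_s\text{ is a minimal element of }U_j\}\ge1-\delta.\tag{5}$$

The first successful test ends the stage, and its step is denoted $s_j$. Consider the random position

$$p_j=(\sigma_1,\dots,\sigma_j;\,g_{s_0},\dots,g_{s_j}).$$

If $j<n-1$, exclude at this step a minimal element $\sigma_{j+1}$ of $U_j$ that maximizes $\mathbf E\,Q'(p_j,\sigma_{j+1})$. After the last stage nothing more is excluded.

Define $\tau_x(0)=i$. For $s\ge1$, put $\tau_x(s)=1$ if $x$ is excluded at step $s$, and $\tau_x(s)=0$ otherwise. Each value is computed by running finitely many steps. So these functions are total and uniformly computable, whether or not all stages end.

**Verification.** Suppose that $M$ identifies a minimal index of every $\tau_x$. If stage $j$ never ended, the indices of $f$ would be exactly the elements of $U_j$. Then $g_s$ would converge almost surely to a minimal element of $U_j$, and (5) would hold for large $s$. Hence all stages end, and $f=\tau_{\sigma_n}$.

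By (5), $\mathbf EQ(p_0)\ge Q_0-\delta$. A maximum is at least an average, so

$$\mathbf EQ'(p_j,\sigma_{j+1})\ge\mathbf EQ(p_j).$$

Whenever $g_{s_{j+1}}$ is minimal in $U_{j+1}$, we have $Q(p_{j+1})\ge Q'(p_j,\sigma_{j+1})$. Using (5) again,

$$\mathbf EQ(p_{j+1})\ge\mathbf EQ(p_j)-\delta.$$

Thus $\mathbf EQ(p_{n-1})\ge Q_0-\eta$. If $Q(p_{n-1})=1$, the hypotheses $g_{s_0},\dots,g_{s_{n-1}}$ contain at least $k-1$ changes, and so does the full output of $M$. Together with (4), this proves Lemma 6. Q.E.D.

## 6. Proof of Theorem 2

**Upper bounds.** Put $v_x=e^{\omega_x/2}-1$. These variables are independent, nonnegative, and have mean 1. Every subset of a chain is a chain. So, for each chain $C$,

$$e^{\omega(C)/2}=\prod_{x\in C}(1+v_x)=\sum_{C'\subseteq C}\ \prod_{x\in C'}v_x\le\sum_{\text{all chains }C'}\ \prod_{x\in C'}v_x.$$

The last sum has mean $N$. Hence $\mathbf Ee^{T/2}\le N$, and Jensen's inequality gives $R\le2\ln N$.

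For $0<\theta<1$, summing over chains gives $\mathbf Ee^{\theta T}\le N(1-\theta)^{-H}$. Since $-\ln(1-\theta)\le\theta/(1-\theta)$, we obtain

$$R\le\frac{\ln N}{\theta}+\frac H{1-\theta}.$$

The minimum of the right side is $(\sqrt{\ln N}+\sqrt H)^2$.

**Lower bounds.** A longest chain has mean weight $H$, so $R\ge H$. For the other bound we adapt the argument of [BS 07].

For an exponential variable $\xi$, the mean of $(\xi-a)^+$ is $e^{-a}$ if $a\ge0$ and $1-a$ if $a<0$. In both cases it is at least $\ln(1+e^{-a})$. Therefore, for all real $u,v$,

$$\mathbf E\max(u,v+\xi)\ge\ln(e^u+e^v).\tag{6}$$

We show that $\mathbf E\max_{C\in\mathcal C}\omega(C)\ge\ln|\mathcal C|$ for every nonempty family $\mathcal C$ of subsets of a finite set. We use induction on the size of that set, the empty set being trivial.

Fix an element $x$. Let $\mathcal C_0$ consist of the members avoiding $x$, and $\mathcal C_1$ of the other members with $x$ deleted. If one of these families is empty, the induction hypothesis applies at once. Otherwise let $Y_0,Y_1$ be the corresponding maxima. By (6) and the convexity of $\ln(e^u+e^v)$,

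$$\mathbf E\max(Y_0,Y_1+\omega_x)\ge\ln\big(e^{\mathbf EY_0}+e^{\mathbf EY_1}\big)\ge\ln(|\mathcal C_0|+|\mathcal C_1|).$$

Taking the family of chains gives $R\ge\ln N$.

**The constants.** For the empty order, $N=n+1$ and $R/\ln N\to1$.

For the constant 2, fix an integer $a\ge1$ and put $d=\lceil(e/2)^a\rceil$. Take the complete $d$-ary tree with $k$ generations, ordered away from the root, and replace each vertex by a chain of $a$ elements. Then $N\le d^k2^{ak}$. Since $d\le2(e/2)^a$, we have $\ln N\le k(a+\ln2)$.

Here $T$ is the maximum of a branching random walk with steps distributed as $\Gamma_a$. By the Hammersley–Kingman–Biggins theorem [Bi 76], almost surely

$$\lim_{k\to\infty}\frac Tk=\inf_{0<\theta<1}\frac{\ln d-a\ln(1-\theta)}{\theta}.$$

Convexity gives $-\ln(1-\theta)\ge\ln2-1+2\theta$, and $\ln d\ge a(1-\ln2)$. So this limit is at least $2a$. By Fatou's lemma,

$$\liminf_{k\to\infty}\frac R{\ln N}\ge\frac{2a}{a+\ln2},$$

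which tends to 2 as $a\to\infty$. Q.E.D.

**Concluding remark.** For the empty order, [Po 77] shows that one strategy minimizes all the tail probabilities at once. This fails for general orders. Take three elements $x,y,w$ with the single relation $x\prec y$. Then $R=9/4$.

The input that excludes $w$ and then $x$ shows that a rule optimal in expectation starts with $x$ with probability at least $3/4$. One of the two inputs $U(\sigma)$ that first exclude $x$ then forces $K\ge3$ with probability at least $3/8$. On the other hand, outputting the first survivor in a uniformly random linear extension gives $P\{K\ge3\}\le1/3$ on every input.

So the optimal rule depends on the criterion. Theorem 1 determines the expectation and the exponential moments exactly. For the tail probabilities $p(k)$ we have proved only the two-sided estimate of Theorem 1c.
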